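\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{example}{Example}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Lam}{\boldsymbol{\Lambda}}
\newcommand{\Hs}{\bar{\mathbf{H}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
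\newcommand{\cV}{\mathcal{V}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}

\title{A Likelihood-Ratio Proof of the Rank Bound on Privacy Leakage
Across Linear Secure Biometric Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Wang, Rane, Draper and
Ishwar on fuzzy commitment and secure sketch systems built from binary
linear codes. In their model, a uniformly distributed biometric is
enrolled at several devices, with independent binary symmetric noise and
independent uniform keys. The theorem bounds the information leaked
about the biometric by the rank of the stacked parity check matrices of
the fully compromised devices, with equality for noiseless enrollments.
Our proof evaluates one likelihood ratio. It treats both architectures
together and uses neither the chain rule nor the data processing
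inequality. The same calculation gives the exact leakage for noisy
enrollments. We also recover the equivalence of the two architectures in
false rejection rate, false acceptance rate, successful attack rate and
leakage. For the threshold decoder of the model, we show that the
error-exponent term in the original false rejection bound can be deleted.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A person may present the same finger or iris to many access control
devices, and cannot replace it if one of them is breached. A device
should therefore avoid keeping the biometric itself. It must still keep
enough to recognize a later reading, which will differ from the first
because of noise. Error correcting codes (ECCs) offer two standard
solutions. A \emph{fuzzy commitment}~\cite{jw} stores the reading plus a
random codeword, and a \emph{secure sketch}~\cite{dors} stores its
syndrome. In a two-factor system, the record is also masked by a key
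that the user carries.

Wang, Rane, Draper and Ishwar~\cite{wrdi} determined what an adversary
learns by stealing records and keys from several such systems. Their
main result~\cite[Thm.~4]{wrdi} concerns a uniform biometric with
independent measurement noise and independent uniform
keys.\footnote{Theorem and lemma numbers of~\cite{wrdi} refer to its
arXiv version.} It states that only the systems that lose both record
and key contribute to the leakage. The leakage is at most the rank of
their stacked parity check matrices, and equals this rank for noiseless
enrollments. They also showed that the two architectures have the same
error rates, attack rates and leakage~\cite[Thms.~1 and~3]{wrdi}.

The proof of the rank bound in~\cite{wrdi}, which is the only one known
to us, removes the sources of randomness one at a time. The chain rule
for mutual information removes the partially compromised systems. Two
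data processing inequalities remove the random codewords. The chain rule
then removes the keys, a third data processing inequality removes the
noise, and a lemma on independent syndromes evaluates what remains.

In this paper we observe that the likelihood of the stolen data is a
constant times the indicator of one linear equation. The keys, the
codewords and the partially compromised systems are all accounted for by
the constant, which cancels in the likelihood ratio. The ratio turns out
to be $2^r$ times a probability, where $r$ is the rank. Taking logarithms
proves every part of the theorem and shows how much the noise subtracts
from $r$. We reprove Theorems~1, 3 and~4 of~\cite{wrdi} in full, without
using any result of that paper. Its Theorems~2, 5 and~6 are not treated.

Several ingredients are known. Dodis, Ostrovsky, Reyzin and
Smith~\cite[Sec.~5]{dors} noted that a fuzzy commitment and a syndrome
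can each be generated from the other. The underlying fact, that a
commitment is a uniform member of a coset, is also used in~\cite{wrdi}.
Delvaux \emph{et al.}~\cite{delvaux} proved that seven code-based
constructions have the same min-entropy loss. The effect of the key is
that of the one-time pad~\cite{shannon}. For one noisy keyless
enrollment, the exact leakage is computed in the proof
of~\cite[Prop.~1]{razeghi}. Our last step is the standard coset
calculation for a uniform codeword in additive noise; see
\cite[Sec.~4.1]{kasai} for a recent use. The description of the
acceptance region as a union of Hamming balls appears in the
survey~\cite{survey}. What we add is a common likelihood for all the
systems, which lets one calculation replace the sequence of reductions.

Other studies of reuse ask different questions. Boyen~\cite{boyen}
allows the adversary to choose perturbations of the biometric, and
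Simoens, Tuyls and Preneel~\cite{simoens} study whether two sketches can
be linked or inverted. Lai, Ho and Poor~\cite{lai} treat asymptotic
tradeoffs between key rate and leakage. Here, as in~\cite{wrdi}, the
codes and the blocklength are fixed.

Section~\ref{sec:framework} sets out the model and the metrics.
Section~\ref{sec:systems} puts the constructions in a common form and
compares their authentication performance. Section~\ref{sec:multi}
contains the main theorem and its consequences, and
Section~\ref{sec:conclusions} concludes. The proofs are in the
appendices.

\section{Secure Biometrics Framework}
\label{sec:framework}

We adopt the model of~\cite{wrdi}. Vectors and matrices are binary,
$\oplus$ is addition modulo two, $d(\cdot)$ is Hamming weight, and
logarithms are to base two. We will repeatedly use the fact that the
solutions of a consistent linear system form a coset of the kernel. In
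particular, a linear map sends a uniform vector to a uniform element of
its image.

\subsection{Model of a Single System}

{\bf Measurements:} The underlying biometric $\bA_0$ is uniform on
$\{0,1\}^n$. Each measurement is $\bA_0$ plus a fresh, independent
i.i.d.\ Bernoulli noise vector. The noise parameter is $p_1\in[0,0.5)$
for the enrollment $\bA$ and $\alpha\in[0,0.5)$ for the probe $\bB$.
Thus $\bA$ is uniform, and $\bA\oplus\bB$ is i.i.d.\ Bernoulli($p$) with
$p=p_1(1-\alpha)+(1-p_1)\alpha$.

{\bf Enrollment:} From $\bA$ and fresh randomness, the system produces
stored data $\bS$ and a key $\bK\in\mathcal{K}$. In a \emph{two-factor}
system, $\mathcal{K}$ consists of all vectors of the same length as
$\bS$, and $\bK$ is uniform and independent of the biometrics. In a
\emph{keyless} system, $\mathcal{K}=\{\zero\}$, and we always count this
trivial key as known to the adversary.

{\bf Authentication:} The device receives a pair
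$(\bD,\bL)\in\{0,1\}^n\times\mathcal{K}$ and uses $\bS$ to accept or
reject it. The legitimate user submits $(\bB,\bK)$. An adversary submits
a pair $(\bC,\bJ)$, which may be any randomized function of the
compromised data $\cV$.

\subsection{Performance Metrics}

\begin{enumerate}
\item \textbf{False Rejection Rate (FRR)}: $P_{FR}$ is the probability
that $(\bB,\bK)$ is rejected.
\item \textbf{Successful Attack Rate (SAR)}: $P_{SA}(\cV)$ is the largest
acceptance probability attainable by an adversary who knows $\cV$.
\item \textbf{False Acceptance Rate (FAR)}: $P_{FA}=P_{SA}(\emptyset)$.
\item \textbf{Privacy Leakage}: The leakage about $\bA_0$ is the mutual
information
\begin{equation}
I(\bA_0;\cV)=\mathbb{E}\left[\log
\frac{P_{\cV|\bA_0}(\cV|\bA_0)}{P_{\cV}(\cV)}\right],
\label{eq:mi}
\end{equation}
and the leakage about $\bA$ is defined likewise.
\end{enumerate}

\section{System Constructions}
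\label{sec:systems}

\subsection{A Common Form for Systems based on ECC}

Let $\bH$ be an $m\times n$ parity check matrix of rank $m$, and let
$\mathbf{G}$ be a generator matrix of the same code.

{\bf Enrollment:} The two architectures are defined below, with
$\mathbf{Z}$ an independent uniform vector of length $n-m$. To each we
attach a matrix $\Lam$ of full row rank:
\[
\begin{array}{lll}
\text{commitment:} & \bS=\bA\oplus\mathbf{G}^{T}\mathbf{Z}\oplus\bK,
 & \Lam=\bH,\\[2pt]
\text{sketch:} & \bS=\bH\bA\oplus\bK, & \Lam=\mathbf{I}_m.
\end{array}
\]
Both definitions say that, given $\bA$ and $\bK$, the vector
$\bS\oplus\bK$ is a uniformly chosen solution $\bx$ of $\Lam\bx=\bH\bA$.
That is, for $\bk\in\mathcal{K}$,
\begin{equation}
P_{\bS,\bK|\bA}(\bs,\bk|\ba)=
\frac{\ind{\Lam(\bs\oplus\bk)=\bH\ba}}{|\mathcal{K}|\,|\ker\Lam|}.
\label{eq:enroll}
\end{equation}

{\bf Authentication:} The device forms the syndrome
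\begin{equation}
\bQ=\bH\bD\oplus\Lam(\bL\oplus\bS),
\label{eq:syndrome}
\end{equation}
finds a vector of least weight with that syndrome, and accepts if this
weight is at most $\tau n$. Equivalently, it accepts if and only if
$\bQ$ belongs to
\[
\Gamma:=\{\bH\bw : d(\bw)\le\tau n\}.
\]
The two choices of $\Lam$ and the two choices of $\mathcal{K}$ give the
four systems of~\cite{wrdi}.

\subsection{Equivalence in Authentication Performance}

Write $h_b$ for the binary entropy function, and let
$D(x\|y)=x\log\frac{x}{y}+(1-x)\log\frac{1-x}{1-y}$, with
$D(x\|0)=\infty$ for $x>0$.

\begin{thm}\label{thm:single}
Let $p<\tau<0.5$. For each of the four systems based on $\bH$:
\begin{enumerate}
\item[(i)] $P_{FR}=\Pr[\bH(\bA\oplus\bB)\notin\Gamma]\le
2^{-nD(\tau\|p)}$.
\item[(ii)] $P_{FA}=2^{-m}|\Gamma|\le 2^{-n(\frac{m}{n}-h_b(\tau))}$.
\item[(iii)] Let $\cV\subseteq\{\bA,\bS,\bK\}$, where $\bK\in\cV$ for a
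keyless system. If $\cV$ contains $\bS$, or contains both $\bA$ and
$\bK$, then $P_{SA}(\cV)=1$. Otherwise $P_{SA}(\cV)=P_{FA}$.
\end{enumerate}
\end{thm}

Appendix~\ref{app:single} contains the proof. The theorem implies all
six parts of~\cite[Thm.~1]{wrdi}. The FRR bound there has a second term,
$2^{-nE(R)+o(n)}$, and assumes a code that attains the error exponent
$E(R)$. That term bounds the probability of decoding to the wrong error
pattern. However, the decoded pattern is never heavier than the true
one, so it passes the threshold test whenever the true one does. No
coding theorem is needed, and part~(i) holds for every code. The
condition $m/n>h_b(\tau)$ of~\cite{wrdi} serves only to make the bound
in part~(ii) small.

\section{Linkage Resistance Across Multiple Systems}
\label{sec:multi}

\subsection{Model for Multiple Enrollments}

Suppose that the user enrolls in $u$ systems. System $i$ observes
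$\bA_i=\bA_0\oplus\bN_i$, where $\bN_i$ is i.i.d.\ Bernoulli($p_i$) and
$p_i\in[0,0.5)$. It may be of any of the four types, and has its own
$m_i\times n$ matrix $\bH_i$ of rank $m_i$, with corresponding $\Lam_i$
and $\Gamma_i$. The biometric $\bA_0$, the noise vectors, the keys and
the codewords are mutually independent.

The adversary holds $\cV=(\cV_1,\ldots,\cV_u)$, where each $\cV_i$ is a
fixed subset of $\{\bS_i,\bK_i\}$. System $i$ is \emph{fully
compromised} if $\cV_i$ contains both elements. For a keyless system,
this just means that $\bS_i$ is exposed. Number the fully compromised
systems $1,\ldots,l$, and stack their matrices, syndromes and noise
syndromes:
\[
\Hs=\begin{bmatrix}\bH_1\\ \vdots\\ \bH_l\end{bmatrix},\;\;
\bT=\begin{bmatrix}\bH_1\bA_1\\ \vdots\\ \bH_l\bA_l\end{bmatrix},\;\;
\bE=\begin{bmatrix}\bH_1\bN_1\\ \vdots\\ \bH_l\bN_l\end{bmatrix}.
\]
Then $\bT=\Hs\bA_0\oplus\bE$, and $\bE$ is independent of $\bA_0$. Let
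$\cU$ be the column space of $\Hs$, and let $[\be]$ denote the coset
$\be\oplus\cU$. As in~\cite{wrdi}, we call $r=\mathrm{rank}(\Hs)$ the
\emph{collective rank}. When $l=0$, the stacks are empty and $r=0$.

\subsection{Privacy Leakage}

We can now state the main theorem.

\begin{thm}\label{thm:main}
In the model above,
\begin{align}
I(\bA_0;\cV)&=I(\bA_0;\bH_1\bA_1,\ldots,\bH_l\bA_l)\label{eq:reduce}\\
&=r-H(\bE\mid[\bE]),\label{eq:exact}
\end{align}
and this quantity is zero if $l=0$. Moreover:
\begin{enumerate}
\item[(i)] $I(\bA_0;\cV)\le r$.
\item[(ii)] If $p_1=\cdots=p_l=0$, then $I(\bA_0;\cV)=r$. If in addition
$l\ge1$ and $\bH_1=\cdots=\bH_l$, then
$I(\bA_0;\cV)=\mathrm{rank}(\bH_1)$.
\item[(iii)] $\Pr[\bA_0=\ba\mid\cV=v]\le2^{r-n}$ for every $\ba$ and
every $v$ of positive probability.
\item[(iv)] Equality holds in (i) if and only if the matrices $\bH_i$
with $i\le l$ and $p_i=0$ have collective rank $r$.
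\end{enumerate}
\end{thm}

The proof, in Appendix~\ref{app:main}, starts from~\eqref{eq:enroll} and
does not use Theorem~\ref{thm:single}. Identity~\eqref{eq:reduce}, the
case $l=0$ and parts~(i) and~(ii) make up~\cite[Thm.~4]{wrdi}. The other
assertions come from the same calculation. Part~(iii) says that at least
$n-r$ bits of min-entropy remain, whatever values the adversary sees.
Part~(iv) shows that the hypothesis on the noise in part~(ii) cannot be
dropped, even when the codes are identical.

Since $\bA$ is uniform, it can play the role of $\bA_0$. Taking $u=1$
and no noise therefore gives~\cite[Thm.~3]{wrdi}.

\begin{cor}
For both two-factor systems, $I(\bA;\bK)=I(\bA;\bS)=0$ and
$I(\bA;\bS,\bK)=m$. For both keyless systems, $I(\bA;\bS)=m$.
\end{cor}

Two examples illustrate~\eqref{eq:exact}. In both,
$\bE_i=\bH_i\bN_i$.

\begin{example}(linearly independent codes) {\em
If $r=m_1+\cdots+m_l$, then $\cU$ is the whole space and $[\bE]$ is
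constant. The leakage is $\sum_{i\le l}(m_i-H(\bE_i))$, which is the sum
of the leakages of the individual systems.}
\end{example}

\begin{example}(a repeated code) {\em
If $l=2$ and $\bH_1=\bH_2$, then $\cU$ consists of the vectors with two
equal halves. Knowing $[\bE]$ amounts to knowing $\bE_1\oplus\bE_2$, so
the leakage is $m_1-H(\bE_1\mid\bE_1\oplus\bE_2)$. The second breach
thus reveals $I(\bE_1;\bE_1\oplus\bE_2)$ further bits. This is zero if
the first enrollment was noiseless.}
\end{example}

\subsection{Authentication Attacks}

Now let the adversary also hold a fixed subset $\cA$ of
$\{\bA_0,\ldots,\bA_u\}$, and write $P_{SA}(j,\cV,\cA)$ for the SAR
against system $j$. The two architectures remain interchangeable.

\begin{thm}\label{thm:attack}
Fix the parity check matrices, the thresholds, the noise levels, the set
of keyless systems and the pattern of compromise. Then
$P_{SA}(j,\cV,\cA)$ does not depend on which systems use fuzzy
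commitment and which use a secure sketch.
\end{thm}

This is proved in Appendix~\ref{app:attack}. It covers the case in which
$\bH_j$ is partly dependent on the compromised matrices, although it
does not evaluate the SAR in that case.

\section{Conclusions}
\label{sec:conclusions}

Linear fuzzy commitment and secure sketch systems, with or without a
key, share the enrollment law~\eqref{eq:enroll}. For a uniform biometric
and independent enrollments, this law gives the likelihood ratio of the
compromised data in closed form. The rank bound of~\cite{wrdi} then
reduces to the fact that a probability is at most one, and the gap in
the bound is a conditional entropy of the noise syndromes.

We have not addressed the problem, posed in~\cite{wrdi}, of choosing the
codes jointly to balance leakage against attack rate. For noisy
enrollments, \eqref{eq:exact} supplies the exact privacy objective for
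that problem.

\appendices

\section{Proof of Theorem~\ref{thm:single}}
\label{app:single}

We use the binomial tail bound~\cite[Thm.~1]{hoeffding}: if $X$ is
Binomial$(n,y)$ and $y<x<1$, then $\Pr[X\ge xn]\le2^{-nD(x\|y)}$. We also
note that~\eqref{eq:enroll} gives $\Lam\bS=\bH\bA\oplus\Lam\bK$.

\smallskip\noindent (i) For the legitimate user,
$\bQ=\bH(\bA\oplus\bB)$. This lies in $\Gamma$ whenever
$d(\bA\oplus\bB)\le\tau n$. Apply the tail bound with $(x,y)=(\tau,p)$.

\smallskip\noindent (ii), (iii) An adversary who knows $\bS$, or both
$\bA$ and $\bK$, knows $\Lam\bS$. Taking $\bJ=\zero$ and any $\bC$ with
$\bH\bC=\Lam\bS$ gives $\bQ=\zero\in\Gamma$.

Otherwise, either $\cV\subseteq\{\bK\}$, or the system is two-factor and
$\cV=\{\bA\}$. In the first case $\bH\bA$ is uniform given $\bK$, and in
the second $\Lam\bK$ is uniform given $\bA$. In both, $\Lam\bS$ is
uniform on $\{0,1\}^m$ and independent of $\cV$, hence of $(\bC,\bJ)$.
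By~\eqref{eq:syndrome}, $\bQ$ is uniform, so every attack succeeds with
probability $2^{-m}|\Gamma|$.

Finally, $|\Gamma|$ is at most the number of vectors with at least
$(1-\tau)n$ zeros. By the tail bound with $(x,y)=(1-\tau,0.5)$, this
number is at most $2^n2^{-n(1-h_b(\tau))}=2^{nh_b(\tau)}$.
\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

For a value $v$ of $\cV$, let $\bt(v)$ be the stack of the vectors
$\Lam_i(\bs_i\oplus\bk_i)$, $i\le l$. Given the biometrics, the systems
are independent, so the probability of $v$ has one factor for each
system. For $i\le l$, the factor is~\eqref{eq:enroll}. For $i>l$, it
is~\eqref{eq:enroll} summed over the unseen variables. That sum is a
constant: one unseen variable runs through the whole space, and exactly
$|\ker\Lam_i|$ of its values satisfy the equation
in~\eqref{eq:enroll}. Hence, for some constant $c>0$,
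\begin{equation}
\Pr[\cV=v\mid\bA_0,\ldots,\bA_u]=c\,\ind{\bT=\bt(v)}.
\label{eq:view}
\end{equation}

Take a value $(\ba,v)$ of $(\bA_0,\cV)$ with positive probability.
By~\eqref{eq:view}, it determines the values $\bt=\bt(v)$ of $\bT$ and
$\be=\bt\oplus\Hs\ba$ of $\bE$. We have
\begin{align}
\frac{\Pr[\cV=v\mid\bA_0=\ba]}{\Pr[\cV=v]}
&\stackrel{(a)}{=}\frac{\Pr[\bT=\bt\mid\bA_0=\ba]}{\Pr[\bT=\bt]}
\notag\\
&\stackrel{(b)}{=}\frac{\Pr[\bE=\be]}{2^{-r}\Pr[\bE\in\be\oplus\cU]}
\notag\\
&=2^r\,\Pr\big[\bE=\be\,\big|\,[\bE]=[\be]\big].
\label{eq:ratio}
\end{align}
\begin{itemize}
\item[$(a)$] Average~\eqref{eq:view} with and without the condition
$\bA_0=\ba$, and cancel $c$.
\item[$(b)$] In $\bT=\Hs\bA_0\oplus\bE$, the first summand is uniform on
the $2^r$ points of $\cU$ and independent of the second. Also,
$\bt\oplus\cU=\be\oplus\cU$.
\end{itemize}
Taking logarithms and expectations, as in~\eqref{eq:mi},
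gives~\eqref{eq:reduce} and~\eqref{eq:exact}. The last probability
in~\eqref{eq:ratio} is at most one, which gives~(i). It equals one when
$\bE$ is constant, which gives~(ii) and the case $l=0$. This completes
the proof of the statements in~\cite[Thm.~4]{wrdi}.

\smallskip\noindent (iii) By Bayes' rule, $\Pr[\bA_0=\ba\mid\cV=v]$ is
$2^{-n}$ times the ratio~\eqref{eq:ratio}.

\smallskip\noindent (iv) By~\eqref{eq:exact}, equality holds if and only
if distinct possible values of $\bE$ lie in distinct cosets of $\cU$.
Each $\bH_i$ is onto, and $\bN_i$ has full support when $p_i>0$. The
possible values therefore form the subspace $\mathcal{E}$ of vectors
whose $i$th block vanishes whenever $p_i=0$, and the condition is
$\mathcal{E}\cap\cU=\{\zero\}$. This says that $\Hs\bx=\zero$ whenever
$\bH_i\bx=\zero$ for all $i\le l$ with $p_i=0$. Equivalently, the stack
of those matrices has the same kernel as $\Hs$. Since it is a submatrix
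of $\Hs$, this happens exactly when it has rank $r$.
\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:attack}}
\label{app:attack}

If $\bS_j$ is known, the attack in Appendix~\ref{app:single} succeeds
with probability one. If neither $\bS_j$ nor $\bK_j$ is known, then
system $j$ is two-factor, and $\Lam_j\bK_j$ is uniform and independent
of $(\cV,\cA,\bA_j)$. The decoding syndrome is then uniform, and the SAR
is $2^{-m_j}|\Gamma_j|$. Neither value depends on the architectures.

In the remaining case, $\bK_j$ is known. The decoding syndrome is
$\bH_j\bA_j\oplus\by$, where the adversary can give
$\by=\bH_j\bC\oplus\Lam_j(\bJ\oplus\bK_j)$ any value. The SAR is
therefore
\[
\mathbb{E}\Big[\max_{\by}
\Pr\big[\bH_j\bA_j\oplus\by\in\Gamma_j\,\big|\,\cV,\cA\big]\Big].
\]
By~\eqref{eq:view} and Bayes' rule, $(\bA_0,\ldots,\bA_u)$ has the same
conditional distribution given $(\cV,\cA)$ as given $(\bT,\cA)$. We may
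thus replace $\cV$ by $\bT$, and the resulting expression does not
involve the architectures. \hfill$\blacksquare$

\end{document}
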